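\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\mumin}{\underline{\mu}}

\title{Parallel Coordinate Descent in Almost-Linear Time\\ under a Hidden Feature Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel coordinate methods are fast when the features fall into small, weakly interacting clusters, provided the clusters are known. We show that they need not be known. Suppose a polynomially conditioned design with $p$ features has some partition into blocks of size $p^{o(1)}$ for which block-diagonal preconditioning leaves condition number $p^{o(1)}$. Without being given the partition, our algorithm solves the Lasso to high accuracy with almost-linear work and $p^{o(1)}$ parallel depth. The hidden clusters may also overlap. The key fact is that the large entries of the inverse of $H\circ H^{-1}$, where $H$ is the Gram matrix and $\circ$ is the entrywise product, define overlapping clusters that compete with the best ones. These clusters can be computed in almost-linear time, even when pairwise correlations point to the wrong grouping.
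\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^p}\ f(w)=F(w)+\lambda\|w\|_1,\qquad F(w)=\sum_{i=1}^n\ell\bigl(y_i,(Xw)_i\bigr),
\end{equation}
for a design $X\in\R^{n\times p}$ and a nonnegative loss whose second derivative in its second argument lies in $[0,1]$. The squared loss gives the Lasso, and the logistic loss is also allowed. Write $H=X^TX$, and let $\chi$ bound its condition number.

Interaction between features limits how many of them can usefully be updated at once \cite{shotgun,approx}. Scherrer, Tewari, Halappanavar and Haglin \cite{source} proposed to reduce this interaction by clustering the features. They bounded the convergence rate for a given partition, and chose the partition by a correlation heuristic. They also pointed out two obstacles: there are far too many partitions to search, and clustering is worthwhile only if it is cheaper than the iterations it saves. This leaves a basic question. If a good clustering \emph{exists}, can we run about as fast as if we knew it, counting the time spent on clustering?

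We take a demanding benchmark, in which each cluster may be optimized exactly. The quality of a partition is then the condition number left by block-diagonal preconditioning, and the features inside a block may be nearly dependent. There are many heuristics for choosing blocks or sparsity patterns \cite{pablo,spai,nutini}, but we know of no guarantee that compares them with the best choice. The closely related problem of grouping eigenvectors into well-conditioned blocks is NP-hard, even approximately \cite{gu}.

The closest positive results are those of Jambulapati et al.\ \cite{jlmsst}. They compete with the best diagonal preconditioner and, more generally, with the best nonnegative combination of an explicit list of matrices. For unknown clusters of size $b$, such a list would have at least $\binom pb$ entries. Methods that ignore the clusters have worst-case bounds of about $\sqrt\chi$ passes over the data or, for linear systems, about $p$ passes \cite{kelner}.

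Our main result, Theorem~\ref{thm:main}, answers the question for small clusters. If some clustering has block size and condition number at most $\kappa$, then for every $\varepsilon\in(0,1)$ the Lasso can be solved to high accuracy at the cost of
\[
\chi^{\varepsilon}\,\kappa^{O(1/\varepsilon^2)}
\]
parallel passes over the data, up to logarithmic factors. This is $p^{o(1)}$ when $\chi=p^{O(1)}$ and $\kappa=p^{o(1)}$. To our knowledge the result is new even for least squares. The proof has three parts.

First, we give a parallel block method for \eqref{eq:problem} that works with overlapping blocks under a weak stability condition. The condition splits a step among the blocks with weights that may be negative, so convexity alone does not control the $\ell_1$ term.

Second, we show that a good overlapping clustering can be read off from one explicit matrix, $(H\circ H^{-1})^{-1}$, whenever any good clustering exists.

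Finally, we compute the large entries of this matrix in almost-linear time, although its definition involves two ill-conditioned inversions.

\section{Overlapping Block Coordinate Descent}

We assume that $H$ is positive definite. Otherwise, append a small multiple of the identity to the rows of $X$. The new rows may carry the zero loss, which leaves $f$ unchanged, or the squared loss, which gives the elastic net. We also assume that $X$ has no zero row, that $f(0)>0$, and that $f$ has a minimizer $w^\star$. Arithmetic is exact.

For a positive definite $A$, write $\|v\|_A^2=v^TAv$. For a set $U$ of features, $A_U$ is the principal submatrix and $A_U^{-1}$ is its inverse padded with zeros. Products, powers and quotients of vectors are entrywise. The assumptions on the loss give
\begin{equation}\label{eq:smooth}
\begin{aligned}
F(w+v)&\le F(w)+\nabla F(w)^Tv+\tfrac12\|v\|_H^2,\\
|(\nabla F(w)-\nabla F(w'))^Tv|&\le\|w-w'\|_H\|v\|_H .
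\end{aligned}
\end{equation}

The algorithm smooths each term $\lambda|w_j|$ at its own level $\mu_j>0$, using a standard self-concordant function \cite{nn}:
\[
h(u)=|u|-\ln(1+|u|),\qquad r(x,\mu)=\mu\,h(\lambda x/\mu),\qquad \Phi(w,\mu)=F(w)+\sum_jr(w_j,\mu_j).
\]
Primes denote derivatives in $x$, so that $r''=\mu\lambda^2/(\mu+\lambda|x|)^2$.

Algorithm~\ref{alg:cd} takes possibly overlapping blocks $U_a$ and a bound $\Gamma\ge2$ on their quality, which is defined in the next section. Every block proposes a Newton step. The blocks that promise enough progress move simultaneously, and each of them raises its smallest smoothing level. The last rule is in the spirit of Clarkson's reweighting \cite{clarkson} and of the barrier reweighting of M\k{a}dry \cite{madry}. Here it limits how often any one block can be accepted.

\begin{algorithm}
\caption{One epoch of overlapping block coordinate descent}\label{alg:cd}
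\begin{algorithmic}
\STATE \textbf{Input:} blocks $U_a$, bound $\Gamma$, start $w$ with $f(w)\le f(0)$, initial level $\mu_0>0$
\STATE $L\gets\ln(3+2f(0)/\mu_0)$, \ $\alpha\gets1/(4\Gamma^5)$, \ $\delta\gets1/(2\Gamma^2)$, \ $\eta\gets\alpha\delta^2/(4L)$
\STATE $T\gets\lfloor2\Gamma^3L/\eta\rfloor+1$, \ and $\mu_j\gets\mu_0$ for every feature $j$
\FOR{$T$ rounds}
\STATE $g\gets\nabla_w\Phi(w,\mu)$ and $A\gets H+\diag(r''(w_j,\mu_j))$
\STATE \emph{Propose}, in parallel, $z_a\gets A_{U_a}^{-1}g$, \ $\nu_a\gets\|z_a\|_A$, \ $\mumin_a\gets\min_{j\in U_a}\mu_j$
\STATE \emph{Accept} the blocks with $\nu_a\ge\delta\mumin_a^{1/2}$
\STATE Each accepted block sets $\Delta_a\gets-\alpha\delta\mumin_a^{1/2}z_a/\nu_a$ and marks one $j\in U_a$ with $\mu_j=\mumin_a$
\STATE \emph{Update} $w\gets w+\sum_{a\text{ accepted}}\Delta_a$, and $\mu_j\gets(1+\eta)\mu_j$ for every marked $j$
\ENDFOR
\end{algorithmic}
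\end{algorithm}

\section{Convergence Analysis}

For $s\in\R^p$, define the multiplier norm
\[
[s]_A=\max_{w\ne0}\frac{\|sw\|_A}{\|w\|_A}.
\]
A family of nonempty blocks $C_c\subseteq\{1,\dots,p\}$ is a \emph{$\kappa$-good clustering for $A$} if the following hold.
\begin{enumerate}
\item Each block has at most $\kappa$ features, and each feature lies in at most $\kappa$ blocks.
\item There are weight vectors $s_c$ supported in $C_c$, with $\sum_cs_c=\one$, such that $[\sum_c\epsilon_cs_c]_A^2\le\kappa$ for all signs $\epsilon_c=\pm1$.
\end{enumerate}
The clustering is \emph{positive} if the weights can be taken nonnegative. By convexity, the second condition gives $[\sum_c\epsilon_cs_c]_A\le\sqrt\kappa\max_c|\epsilon_c|$ for all real coefficients.

This definition includes the benchmark of the introduction. Suppose a partition has blocks of size at most $\kappa$, and $D\preceq H\preceq\kappa D$ for a matrix $D$ that is block-diagonal on it. Changing the signs of whole blocks preserves $\|\cdot\|_D$. Hence the partition, with indicator weights, is a positive $\kappa$-good clustering for $H$.

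We use the Schur product theorem in the following form: $A\preceq A'$ and $B\succeq0$ imply $A\circ B\preceq A'\circ B$.

\begin{proposition}\label{prop:mult}
Let $A$ be positive definite.
\begin{enumerate}
\item[(a)] $[ss']_A\le[s]_A[s']_A$ and $\|s\|_\infty\le[s]_A\le\sqrt{\cond(A)}\,\|s\|_\infty$.
\item[(b)] Let $A'=A\circ B+\Lambda$ be positive definite, with $B\succeq0$ and $\Lambda\succeq0$ diagonal. Then $[s]_{A'}\le[s]_A$. In particular, this holds for $A'=A+\Lambda$.
\item[(c)] The matrix $G=A\circ A^{-1}$ satisfies $G\succeq I$ and $[s]_A^2\le s^TGs\le|\operatorname{supp}s|\,[s]_A^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The quantity $[s]_A$ is the spectral norm of $M=A^{1/2}\diag(s)A^{-1/2}$, whose eigenvalues are the $s_j$. This gives (a).

For (b), note that $[s]_A\le t$ exactly when $(t^2\one\one^T-ss^T)\circ A\succeq0$. This relation survives a Schur product with $B$. It also holds with $\Lambda$ in place of $A$, because $t\ge\|s\|_\infty$.

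For (c), expanding a trace gives $\|M\|_F^2=s^TGs$. The rank of $M$ is $|\operatorname{supp}s|$, and $\|M\|_F^2$ is at least the sum of its squared eigenvalues.
\end{proof}

The next statement is a form of the classical additive Schwarz estimates \cite{tw}.

\begin{proposition}\label{prop:schwarz}
Let $(C_c)$ be $\kappa$-good for $A$. For every $w$ and all vectors $v_c$ supported in $C_c$,
\[
\text{\rm(a)}\ \sum_c\|s_cw\|_A^2\le\kappa\|w\|_A^2,\qquad
\text{\rm(b)}\ \Bigl\|\sum_cv_c\Bigr\|_A^2\le\kappa^5\sum_c\|v_c\|_A^2,
\]
and {\rm(c)} $\kappa^{-1}A^{-1}\preceq\sum_cA_{C_c}^{-1}\preceq\kappa^5A^{-1}$.
\end{proposition}

\begin{proof}
Let the $\epsilon_c$ be independent random signs. The left side of (a) equals $\mathbb E\|\sum_c\epsilon_cs_cw\|_A^2$, which proves (a). For (b), set
\begin{equation}\label{eq:u}
u_c=\sum_{c':\,C_{c'}\cap C_c\ne\emptyset}s_{c'} .
\end{equation}
This sum has at most $\kappa^2$ terms and equals $1$ on $C_c$. Therefore
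\[
\sum_cv_c=\mathbb E\Bigl[\Bigl(\sum_c\epsilon_cu_c\Bigr)\Bigl(\sum_c\epsilon_cv_c\Bigr)\Bigr].
\]
The first factor is a combination of the weights with coefficients at most $\kappa^2$ in absolute value, so its multiplier norm is at most $\kappa^{5/2}$. Jensen's inequality gives (b).

For (c), let $P=\sum_cA_{C_c}^{-1}$. Cauchy--Schwarz and (a) give $g^Tw=\sum_cg^T(s_cw)\le\sqrt\kappa\|g\|_P\|w\|_A$. Taking $w=A^{-1}g$ proves the lower bound. With $v_c=A_{C_c}^{-1}g$, part (b) gives $\|g\|_P^2=g^T\sum_cv_c\le\kappa^{5/2}\|g\|_{A^{-1}}\|g\|_P$, which is the upper bound.
\end{proof}

In the next theorem, the algorithm uses only the sets $U_a$. The weights and the positive clustering appear only in the proof.

\begin{theorem}\label{thm:cd}
Let $(U_a)$ be $\Gamma$-good for $H$, and suppose that $H$ also has some positive $\Gamma$-good clustering. Run Algorithm~\ref{alg:cd} from $w^0\ne w^\star$, and put $E=f(w^0)-f(w^\star)$ and $R=\|w^0-w^\star\|_H$. The output $w^+$ satisfies
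\[
f(w^+)\le f(w^0)-\frac{\min\{E,\,E^2/R^2\}}{128\,\Gamma T^3}+2Lp\mu_0 .
\]
\end{theorem}

\begin{proof}
A superscript $k$ denotes a value at the start of round $k=0,\dots,T-1$, and $\Delta^k$ is the total step in that round. Let $W_k=\sum_j\mu_j^k$, with final value $W_T$.

For a step $v$ from the current point, put $d_j=\lambda|v_j|/(\mu_j+\lambda|w_j|)$, so that $r''v_j^2=\mu_jd_j^2$. At a fraction $\tau$ of the step, $\mu_j+\lambda|w_j|$ has changed by a factor between $1-\tau d_j$ and $1+\tau d_j$. Integrating $r''$ twice gives
\begin{equation}\label{eq:sc}
\mu_j\bigl(\tfrac12d_j-1\bigr)\le\mu_jh(d_j)\le r(w_j+v_j,\mu_j)-r(w_j,\mu_j)-r'v_j\le2\mu_jd_j^2,
\end{equation}
where only the last inequality needs $d_j\le1/2$.

\emph{Descent.} For an accepted block let $\gamma_a=-g^T\Delta_a=\nu_a\|\Delta_a\|_A$. Let $\gamma^k$ be the sum of these gains in round $k$, and let $Q=\sum_k\gamma^k$. The acceptance rule gives
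\[
\|\Delta_a\|_A^2\le\alpha\gamma_a,\qquad \alpha\delta^2\mumin_a\le\gamma_a .
\]
By Propositions \ref{prop:mult}(b) and \ref{prop:schwarz}(b), $\|\Delta^k\|_A^2\le\Gamma^5\alpha\gamma^k=\gamma^k/4$. Each $\Delta_a$ has $d_j\le\alpha\delta$, so $\Delta^k$ has $d_j\le\Gamma\alpha\delta\le1/2$. By \eqref{eq:smooth} and \eqref{eq:sc}, the step lowers $\Phi$ by at least $\gamma^k-2\|\Delta^k\|_A^2\ge\gamma^k/2$. Raising a level cannot increase $\Phi$, since
\[
-\ln(1+\lambda|x|/\mu)\le\partial_\mu r(x,\mu)\le0 .
\]

Thus $0\le\Phi\le f(0)$ throughout, and $Q\le2f(0)$. As $F\ge0$ and $h(u)\ge\max\{0,|u|/2-1\}$, we have $\ln(1+\lambda|w_j|/\mu_j)\le L$ at all times, including while the levels are being raised. Consequently
\begin{equation}\label{eq:L}
0\le\lambda|w_j|-r(w_j,\mu_j)\le L\mu_j,\qquad|\partial_\mu r(w_j,\mu_j)|\le L .
\end{equation}
An acceptance raises the total level by at most $\eta\mumin_a\le\gamma_a/(4L)$. Hence $LW_T\le LW_0+Q/4$, and
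\begin{equation}\label{eq:descent}
f(w^+)\le f(w^0)-Q/2+LW_T\le f(w^0)-Q/4+LW_0 .
\end{equation}
It remains to bound $Q$ from below. Put $\Xi=TQ+LW_T$. Then $W_T\le\Xi$ and $\sum_k\|\Delta^k\|_H\le\frac12\sqrt{TQ}\le\sqrt\Xi$.

\emph{Quiet rounds.} Every level stays below $\mu_0+Q/4\le e^L\mu_0$. So each feature is marked at most $2L/\eta$ times, and each block is accepted at most $2\Gamma L/\eta$ times.

Let $(C_c)$ be the positive clustering, with weights $s_c\ge0$. At most $\Gamma^2$ blocks $U_a$ meet $C_c$. By the choice of $T$, there is a round $t_c$ in which none of them is accepted. Define $\omega^t=\sum_{c:\,t_c=t}s_c$. Then $0\le\omega^t\le\one$ and $\sum_t\omega^t=\one$. Moreover $[\omega^t]\le\sqrt\Gamma$, both for $H$ and for the matrix $A$ of every round. Set
\[
\psi_t(k)=\sum_j\omega^t_j\bigl(\nabla_jF(w^0)w_j^k+r(w_j^k,\mu_j^k)\bigr),\qquad
\psi_t^\star=\sum_j\omega^t_j\bigl(\nabla_jF(w^0)w_j^\star+\lambda|w_j^\star|\bigr).
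\]
Convexity of $F$ and \eqref{eq:L} give
\begin{equation}\label{eq:split}
E\le LW_0+\sum_{t=0}^{T-1}\bigl(\psi_t(0)-\psi_t^\star\bigr).
\end{equation}
We bound each summand by passing through $\psi_t(t)$.

\emph{Little can be gained in a quiet round.} Work in round $t$ with the step $v=\omega^t(w^\star-w^t)$. Let $\sigma_a$ be the weights of $(U_a)$. No accepted block meets the support of $v$, so for every $a$,
\[
|g^T(\sigma_av)|\le\delta\mumin_a^{1/2}\|\sigma_av\|_A\le\delta\mumin_a^{1/2}\|\sigma_av\|_H+\delta\sqrt\Gamma\sum_{j\in U_a}\mu_jd_j .
\]
Here we used $\|\sigma_a\|_\infty\le\sqrt\Gamma$ and $\mumin_a\le\mu_j$ on $U_a$. Sum over $a$, using $\sum_a\mumin_a\le\Gamma W_T$ and Proposition~\ref{prop:schwarz}(a). This gives
\[
|g^Tv|\le\sqrt\Xi\,\|v\|_H+\tfrac12\sum_j\mu_jd_j .
\]
Together with the lower bound in \eqref{eq:sc}, we obtain
\[
\nabla F(w^t)^Tv+\sum_j\bigl(r(w_j^t+v_j,\mu_j^t)-r(w_j^t,\mu_j^t)\bigr)\ge-\sqrt\Xi\,\|v\|_H-\Xi .
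\]
By convexity, the $j$th term of the sum is at most $\omega_j^t(\lambda|w_j^\star|-r(w_j^t,\mu_j^t))$. By \eqref{eq:smooth}, replacing $\nabla F(w^t)$ with $\nabla F(w^0)$ costs at most $\sqrt\Xi\|v\|_H$. Since $\|v\|_H\le\sqrt\Gamma(R+\sqrt\Xi)$,
\begin{equation}\label{eq:quiet}
\psi_t(t)-\psi_t^\star\le2R\sqrt{\Gamma\Xi}+3\sqrt\Gamma\,\Xi .
\end{equation}

\emph{Little was gained before that round.} In a round $k<t$, convexity of $r$ and \eqref{eq:L} give
\[
\psi_t(k)-\psi_t(k+1)\le-g^T(\omega^t\Delta^k)+\bigl(\nabla F(w^k)-\nabla F(w^0)\bigr)^T(\omega^t\Delta^k)+L(W_{k+1}-W_k).
\]
The vector $\omega^t\Delta_a$ is supported in $U_a$, so $|g^T(\omega^t\Delta_a)|\le\nu_a\|\omega^t\Delta_a\|_A\le\sqrt\Gamma\gamma_a$. Summing over $k$ and using \eqref{eq:smooth},
\begin{equation}\label{eq:drift}
\psi_t(0)-\psi_t(t)\le\sqrt\Gamma\,Q+\sqrt\Gamma\,TQ/4+LW_T\le2\sqrt\Gamma\,\Xi .
\end{equation}

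Combining \eqref{eq:split}--\eqref{eq:drift} yields $E\le2TR\sqrt{\Gamma\Xi}+6T\sqrt\Gamma\,\Xi$. One of the two terms is at least $E/2$, so
\[
\frac{\min\{E,E^2/R^2\}}{16\,\Gamma T^2}\le\Xi\le2TQ+LW_0 .
\]
Substituting into \eqref{eq:descent}, with $W_0=p\mu_0$, proves the theorem.
\end{proof}

\begin{corollary}\label{cor:rounds}
Assume the clustering hypotheses of Theorem~\ref{thm:cd}, and let $\epsilon,\xi\in(0,1/2]$. Suppose that $f(w)-f(w^\star)\ge\xi\|w-w^\star\|_H^2$ whenever $f(w^\star)+\epsilon f(0)\le f(w)\le f(0)$. Then
\[
\Gamma^{O(1)}\,\xi^{-1}\polylog\bigl(p/(\epsilon\xi)\bigr)
\]
rounds find $w$ with $f(w)-f(w^\star)\le\epsilon f(0)$. For the Lasso one can take $\xi=1/2$. For any loss one can take $\xi=\min\{1/2,\,\epsilon f(0)/\bar R^2\}$, where $\bar R$ bounds $\|X(w-w^\star)\|_2$ on the set $\{f\le f(0)\}$.
\end{corollary}

\begin{proof}
Repeat epochs starting from $0$, and discard any epoch that increases $f$. Take $\mu_0=f(0)(\epsilon\xi/(p\Gamma))^c$. Since $T=O(\Gamma^{12}L^2)$, a large absolute constant $c$ ensures that $2Lp\mu_0\le\xi\epsilon f(0)/(256\Gamma T^3)$. Until the target is reached, each epoch therefore multiplies the error by at most $1-\xi/(256\Gamma T^3)$. The Lasso objective is $1$-strongly convex in $\|\cdot\|_H$, which gives $\xi=1/2$. The other choice of $\xi$ is immediate.
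\end{proof}

\section{Feature Clustering}

We now have to find a good clustering, knowing only that one exists. The matrix $G=A\circ A^{-1}$ is known in control theory as the relative gain array \cite{bristol,js}. By Proposition~\ref{prop:mult}(c), its quadratic form is small on the weights of every good clustering. This suggests looking for the clusters in $G^{-1}$.

The large entries in a row of $G^{-1}$ need not cover a whole hidden cluster, and discarding even a small entry of a multiplier can change its norm by a large amount. The proof handles this with entrywise powers. They make the small entries negligible while keeping the multiplier norm under control.

\begin{theorem}\label{thm:cluster}
Let $\kappa\ge2$. Let $A$ have condition number at most $\chi$ and some $\kappa$-good clustering. Put $G=A\circ A^{-1}$, and let $Z$ be symmetric with
\begin{equation}\label{eq:Z}
\kappa^{-17}G^{-1}\preceq Z\preceq G^{-1}.
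\end{equation}
For an integer $m\ge4$, set
\[
q=\kappa^{21},\qquad\theta=q^{-3}\chi^{-1/m},\qquad\Gamma=q^{5m^2}\chi^{2/m}.
\]
Then any sets $U_1,\dots,U_p$ with
\begin{equation}\label{eq:U}
\{j:|Z_{aj}|\ge\theta\}\subseteq U_a\subseteq\{j:|Z_{aj}|\ge\theta/2\}
\end{equation}
form a $\Gamma$-good clustering for $A$.
\end{theorem}

\begin{proof}
Since $0\prec Z\preceq I$, all rows and columns of $Z$ have Euclidean norm at most $1$. The sizes and overlaps of the $U_a$ are therefore at most $4/\theta^2\le\Gamma$. It remains to construct the weights.

Fix a block $C=C_c$ of the hidden clustering. Until the last step, vectors lie in $\R^C$ and $[\cdot]$ denotes the multiplier norm for $A_C$. Restricting a multiplier to $C$ does not increase its norm, and $\cond(A_C)\le\chi$. Put $V=Z_C$ and let $Y=V^{\circ m}$ be its entrywise $m$th power.

\emph{Two facts about $Y$.} We claim that
\begin{equation}\label{eq:Y}
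\one^TY^{-1}\one\le q^m,\qquad [v]^2\le\kappa^m\,v^TY^{-1}v\quad\text{for all }v\in\R^C.
\end{equation}
The vector $u_c$ from \eqref{eq:u} has at most $\kappa^3$ nonzeros and $[u_c]_A^2\le\kappa$. By Proposition~\ref{prop:mult}(c) and \eqref{eq:Z}, $u_c^TZ^{-1}u_c\le q$, that is, $u_cu_c^T\preceq qZ$. Restricting to $C$ gives $\one\one^T\preceq qV$. In particular $Z_{aa}\ge1/q$, so $a\in U_a$. The Schur product theorem gives $\one\one^T\preceq q^mY$, which is the first claim.

For $x\in\R^C$ padded with zeros, $Vx$ is the restriction of $Zx$. As $G\preceq Z^{-1}$,
\begin{equation}\label{eq:V}
[Vx]^2\le x^TZGZx\le x^TVx .
\end{equation}
Hence each column of $V^{1/2}$ has multiplier norm at most $1$. We have $Y=\sum_i\phi_i\phi_i^T$, where $\phi_i$ ranges over the at most $\kappa^m$ ordered products of $m$ such columns. Each has $[\phi_i]\le1$. So $[Yx]\le\sum_i|\phi_i^Tx|\le(\kappa^mx^TYx)^{1/2}$, which is the second claim.

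\emph{Approximating $\one$ by columns of $Y$.} Put
\[
\tau=\theta^2q^{-m},\qquad x=(Y+\tau I)^{-1}\one,\qquad e=\one-Yx=\tau x .
\]
Work in an eigenbasis of $Y$. The inequalities $\tau^2/(y+\tau)^2\le\tau/(4y)$ and $\tau/(y+\tau)\le1$, together with \eqref{eq:Y}, give $\|e\|_2^2\le\tau q^m/4$ and $e^TY^{-1}e\le q^m$. Therefore
\begin{equation}\label{eq:e}
\|e\|_2\le\theta/2,\qquad[e]\le q^m,\qquad\|x\|_1\le\frac{\sqrt\kappa\,q^m}{2\theta}.
\end{equation}

\emph{Truncating the columns.} For $a\in C$, the column $y_a$ of $Y$ is the $m$th power of a column of $V$. By \eqref{eq:V}, $[y_a]\le V_{aa}^{m/2}\le1$. Let $\bar y_a$ be $y_a$ with the entries outside $U_a$ set to zero. The removed entries are at most $\theta^m$ in absolute value. Since $m-2\ge m/2$, Proposition~\ref{prop:mult}(a) gives
\begin{equation}\label{eq:tiny}
[y_a-\bar y_a]\le\sqrt\chi\,\theta^m\le\theta^2q^{-3m/2}.
\end{equation}
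Let $\bar e=\one-\sum_{a\in C}x_a\bar y_a$. By \eqref{eq:e} and \eqref{eq:tiny}, $[\bar e-e]\le\theta/2$. Thus
\[
\|\bar e\|_\infty\le\theta\le\tfrac12,\qquad[\bar e]\le2q^m,\qquad[\bar y_a]\le2 .
\]

\emph{Making the sum exact.} We use the identity
\[
\frac{\one}{\one-\bar e}=\sum_{k=0}^{m-1}\bar e^{\,k}+\frac{\bar e^{\,m}}{\one-\bar e}.
\]
The entries of the last term are at most $2\theta^m$ in absolute value, so its multiplier norm is at most $2\sqrt\chi\,\theta^m\le1$. The whole expression therefore has norm at most $(2q^m)^m$. Define $\pi_{c,a}=x_a\bar y_a/(\one-\bar e)$. This vector is supported in $U_a\cap C$, and
\[
\sum_{a\in C}\pi_{c,a}=\one,\qquad
\sum_{a\in C}[\pi_{c,a}]\le\frac{\sqrt\kappa\,q^m}{\theta}(2q^m)^m\le q^{2m^2}\chi^{1/m}=:\Gamma_0 .
\]

\emph{Combining the hidden blocks.} Pad the $\pi_{c,a}$ with zeros and set $\sigma_a=\sum_{c:\,a\in C_c}\pi_{c,a}s_c$. Then $\sigma_a$ is supported in $U_a$, and $\sum_a\sigma_a=\sum_cs_c=\one$. For signs $\epsilon_a$ and $w\in\R^p$,
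\[
\sum_a\epsilon_a\sigma_aw=\sum_cv_c,\qquad v_c=\Bigl(\sum_{a\in C_c}\epsilon_a\pi_{c,a}\Bigr)s_cw .
\]
Each $v_c$ is supported in $C_c$ and satisfies $\|v_c\|_A\le\Gamma_0\|s_cw\|_A$. Parts (a) and (b) of Proposition~\ref{prop:schwarz} give $[\sum_a\epsilon_a\sigma_a]_A^2\le\kappa^6\Gamma_0^2\le\Gamma$.
\end{proof}

\subsection{Clustering Algorithm}

Applying $G^{-1}$ appears to require the very solver that we are trying to build. We break the circle by starting from a large ridge term and halving it repeatedly, a device taken from work on spectral sparsification and preconditioning \cite{klmms,jlmsst}. It works here because a clustering that is good for $A$ is also good for Schur products with $A$. One clustering thus handles both inversions.

Rescale $X$ and $\lambda$ so that $\chi^{-1}I\preceq H\preceq I$. Suppose that $(U_a)$ is $2\Gamma$-good for a matrix $B$, and define
\[
P=(2\Gamma)^{-5}\sum_aB_{U_a}^{-1},\qquad K=\lceil(2\Gamma)^6\rceil,\qquad\mathsf S(B)=\sum_{k=0}^{K-1}(I-PB)^kP .
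\]
Applying the symmetric matrix $\mathsf S(B)$ amounts to $K$ rounds of damped parallel block minimization. We have $B^{1/2}\mathsf S(B)B^{1/2}=I-(I-B^{1/2}PB^{1/2})^K$, so Proposition~\ref{prop:schwarz}(c) gives
\begin{equation}\label{eq:solve}
\tfrac12B^{-1}\preceq\mathsf S(B)\preceq B^{-1}.
\end{equation}
Algorithm~\ref{alg:cluster} uses this operator twice in each stage. It never forms a full $p\times p$ matrix.

\begin{algorithm}
\caption{Clustering by the inverse relative gain array}\label{alg:cluster}
\begin{algorithmic}
\STATE \textbf{Input:} $X$, bounds $\kappa$ and $\chi$, integer $m\ge4$, failure probability $\zeta\le1/2$
\STATE Take $\theta,\Gamma$ from Theorem~\ref{thm:cluster}, \ $N\gets\lceil\log_2\chi\rceil+1$, \ $J\gets\Theta(\kappa+\log(pN/\zeta))$
\STATE $U_a\gets\{a\}$ for $a=1,\dots,p$
\FOR{$i=1$ to $N$}
\STATE $A\gets H+2^{-i}I$ if $i<N$, and $A\gets H$ if $i=N$
\STATE Draw independent $b_1,\dots,b_J\sim\mathcal N(0,A)$ and set $\varphi_l\gets\mathsf S(A)b_l$
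\STATE Define $\hat\Sigma=\frac1J\sum_l\varphi_l\varphi_l^T$, \ $\hat G=A\circ\hat\Sigma$, \ and $Z=\mathsf S(\hat G)/(8\kappa^6)$
\STATE Apply $Z$ to the test vectors of Proposition~\ref{prop:heavy} and decode all rows in parallel
\STATE Replace the $U_a$ by the decoded sets
\ENDFOR
\RETURN $U_1,\dots,U_p$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:compute}
If $H$ has a $\kappa$-good clustering, then with probability at least $1-\zeta$ Algorithm~\ref{alg:cluster} returns a $\Gamma$-good clustering for $H$. It does so with work $\operatorname{nnz}(X)\,\Gamma^{O(1)}\polylog(np/\zeta)$ and depth $\Gamma^{O(1)}\polylog(np/\zeta)$.
\end{proposition}

\begin{proof}
Let $A_i$ be the matrix of stage $i$, and let $A_0=H+I$. Then $A_i\preceq A_{i-1}\preceq2A_i$ and $\cond(A_i)\le\chi$. By Proposition~\ref{prop:mult}(b), the hidden clustering $(C_c)$ is $\kappa$-good for every $A_i$. The singletons are $2$-good for $A_0$, because $\cond(A_0)\le2$.

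Suppose that the current sets are $\Gamma$-good for $A_{i-1}$. They are then $2\Gamma$-good for $A=A_i$. By \eqref{eq:solve}, the Gaussian vectors $\varphi_l$ have a covariance $\Sigma$ with $\frac14A^{-1}\preceq\Sigma\preceq A^{-1}$.

For $d\le J$, all singular values of a $J\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt J$, except with probability $2e^{-u^2/2}$ \cite{ds}. There are at most $\kappa p$ hidden blocks. So, except with probability $\zeta/(2N)$,
\[
\tfrac12\Sigma_{C_c}\preceq\hat\Sigma_{C_c}\preceq2\Sigma_{C_c}\quad\text{for all }c .
\]
Let $A^\sharp=\sum_c(s_cs_c^T)\circ A$. Each summand is supported on one hidden block, so $\frac12A^\sharp\circ\Sigma\preceq A^\sharp\circ\hat\Sigma\preceq2A^\sharp\circ\Sigma$. Proposition~\ref{prop:schwarz} gives $\kappa^{-5}A\preceq A^\sharp\preceq\kappa A$. With $G=A\circ A^{-1}$, it follows that
\[
\frac{1}{8\kappa^6}\,G\preceq\hat G\preceq2\kappa^6G .
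\]
By Proposition~\ref{prop:mult}(b), the current sets are $2\Gamma$-good for $\hat G$ as well. Hence \eqref{eq:solve} gives $G^{-1}/(32\kappa^{12})\preceq Z\preceq G^{-1}$, which implies \eqref{eq:Z}.

The rows of $Z$ have norm at most $1$. Apply Proposition~\ref{prop:heavy} with fresh test vectors and failure probability $\zeta/(2Np)$ per row. It yields sets satisfying \eqref{eq:U}, and these are $\Gamma$-good for $A_i$ by Theorem~\ref{thm:cluster}. Induction and a union bound prove correctness.

For the cost, note that $N=O(\Gamma)$. A sample from $\mathcal N(0,A)$ needs one product with $X^T$. A product with $\hat G$ needs $J$ products with $A$, since $\hat Gv=\frac1J\sum_l\diag(\varphi_l)A\diag(\varphi_l)v$. Each column of $X$ takes part in at most $\Gamma^2$ inner products when the submatrices $A_{U_a}$ are formed, and $\hat G_{U_a}=A_{U_a}\circ\hat\Sigma_{U_a}$. The inversions of these submatrices and the decodings of the rows are $O(p)$ independent tasks, each of cost $\Gamma^{O(1)}\polylog(p/\zeta)$.
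\end{proof}

\section{Results}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\chi^{-1}I\preceq X^TX\preceq I$, and suppose that $X^TX$ has a positive $\kappa$-good clustering, where $\kappa\ge2$. For an integer $m\ge4$, put
\[
\Gamma=\kappa^{105m^2}\chi^{2/m}.
\]
Given $X$, $\kappa$ and $\chi$, but not the clustering, Algorithm~\ref{alg:cluster} succeeds with probability at least $1-\zeta$. When it does, for every response $y$, every $\lambda\ge0$ and every $\epsilon\in(0,1/2]$, repeated epochs of Algorithm~\ref{alg:cd} solve the Lasso to error $\epsilon f(0)$. The total cost, including clustering, is
\[
\text{work }\ \operatorname{nnz}(X)\,\Gamma^{O(1)}\polylog\frac{np}{\epsilon\zeta},\qquad
\text{depth }\ \Gamma^{O(1)}\polylog\frac{np}{\epsilon\zeta},
\]
with exponents that are absolute constants. The same holds for the other losses in \eqref{eq:problem}, with an extra factor $\xi^{-1}\polylog(1/\xi)$ for $\xi$ as in Corollary~\ref{cor:rounds}. A suitable $m$ gives
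\[
\log\Gamma=O\bigl(\log\kappa+(\log\chi)^{2/3}(\log\kappa)^{1/3}\bigr).
\]
In particular, $\Gamma=p^{o(1)}$ whenever $\chi=p^{O(1)}$ and $\kappa=p^{o(1)}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:compute} supplies a $\Gamma$-good clustering, and the hidden one is positive and $\Gamma$-good. So Corollary~\ref{cor:rounds} applies. A round of Algorithm~\ref{alg:cd} needs one gradient and $p$ independent linear solves of size at most $\Gamma$. For the last claims, take $m=\max\{4,\lceil(\log\chi/\log\kappa)^{1/3}\rceil\}$.
\end{proof}

The clustering depends only on $X$, so it can be reused along a regularization path. Once the small Gram matrices are formed, the data are touched only through products with $X$ and $X^T$. These can be divided evenly among processors whatever the clusters are, which avoids the load imbalance observed in \cite{source}.

\paragraph{An example.}
Neither rescaling nor minimizing cross-block correlation can replace the clustering step. Let $p\ge16$ be a power of two. Let $M$ be the symmetric Sylvester--Hadamard matrix of order $p/4$, scaled to be orthogonal, and let $X_0$ have the columns
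\[
e_1,\qquad e_1+p^{-1}e_3,\qquad e_2,\qquad e_2+p^{-1}e_3+p^{-2}e_4 .
\]
Take $X=(I+M/2)^{1/2}\otimes X_0$. Its Gram matrix has condition number $O(p^4)$ and lies between $D$ and $3D$, where $D=\frac12I\otimes X_0^TX_0$. The quadruples therefore form a positive $4$-good clustering, and Theorem~\ref{thm:main} applies after rescaling.

Call the first two features of each quadruple left, and the other two right. Any two features on the same side have absolute inner product at least $p^{-1/2}$. Features on opposite sides have inner product $O(p^{-2})$. By the correlation criterion, the left--right partition looks almost perfect.

However, let $w$ equal $(-1,1,1,-1)$ on one quadruple and zero elsewhere. Changing the signs of its right half multiplies $\|w\|_H^2$ by at least $4p^2$. Every preconditioner that is block-diagonal for the left--right partition thus leaves condition number at least $4p^2$. This includes every diagonal preconditioner.

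\section{Conclusion}

For polynomially conditioned designs, the existence of a good clustering into small blocks is enough for an almost-linear-time parallel Lasso solver. A usable clustering is given by the large entries of the inverse relative gain array.

The result is asymptotic. Its exponents are large, and we make no claim of practical speed. It treats many small clusters, and gives nothing when only a few very large blocks decouple. Two questions remain open: whether the factor $\chi^{\varepsilon}\kappa^{O(1/\varepsilon^2)}$ can be replaced by a polynomial in $\kappa$ and $\log\chi$, and whether a comparable guarantee is possible with disjoint output blocks.

\begin{center}\Large\textbf{Supplementary Material}\end{center}
\appendix

\section{Finding the large entries of a row}

The following is a standard heavy-hitter construction \cite{ccf,cm}. We include a proof of the version used above.

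\begin{proposition}\label{prop:heavy}
Let $\theta,\zeta\in(0,1/2]$. There is a random list of $\theta^{-2}\polylog(p/\zeta)$ test vectors in $\{0,\pm1\}^p$ with the following property. For any fixed $z$ with $\|z\|_2\le1$, with probability at least $1-\zeta$, the inner products of $z$ with the test vectors determine a set $U$ such that
\[
\{j:|z_j|\ge\theta\}\subseteq U\subseteq\{j:|z_j|\ge\theta/2\}.
\]
The set is decoded in time $\theta^{-4}\polylog(p/\zeta)$.
\end{proposition}

\begin{proof}
Write the indices with $b=\lceil\log_2(2p)\rceil$ bits, and let $\rho=\theta^2/(8b)$. In one trial, draw a vector $v$ whose entries are independently a random sign with probability $\rho$ and zero otherwise. For each bit position, test $z$ against the restriction of $v$ to the indices in which that bit is $1$. Read the bit as $1$ if the result exceeds $\theta/2$ in absolute value. The $b$ bits name a candidate, which is dropped if it is not a valid index.

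Suppose that $|z_j|\ge\theta$, and condition on $v_j\ne0$. In each test, the other coordinates contribute a term with mean zero and variance at most $\rho$. By Chebyshev's inequality, all $b$ such terms are below $\theta/2$ in absolute value with probability at least $1/2$. In that case the candidate is $j$. So $O(\rho^{-1}\log(p/\zeta))$ trials list every such $j$, except with probability $\zeta/2$.

Next draw $O(\theta^{-2}\log(p/\zeta))$ uniformly random sign vectors $v$, and estimate $z_j$ by the average of $v_j\,v^Tz$. The error is a weighted sum of independent random signs. By Hoeffding's inequality, all $p$ errors are below $\theta/4$, except with probability $\zeta/2$. Compute the estimates of the candidates only, and keep those that are at least $3\theta/4$ in absolute value.
\end{proof}

\end{document}
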